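# A sharp selectivity condition for the macroscopic limit of a controlled kinetic epidemic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinetic epidemic models with social contacts are usually reduced to ordinary differential equations by assuming that contacts relax quickly to a Gamma distribution of shape $\lambda$. We determine when this reduction is valid for the controlled Fokker–Planck SEIAR model of Dimarco, Toscani and Zanella. The relaxation time $\tau$ tends to zero, with the other parameters and the initial data fixed. The selective function $W$ of the control is continuous with at most linear growth, and each compartment starts with finite moments and a positive first moment. We prove that the reduction holds if and only if $\int_0^1W^2(x)x^{\lambda-2}dx<\infty$. If the integral diverges, as it does for a uniform lockdown when $\lambda\le1$, the susceptible fraction tends to zero at every positive time, even if the disease would stay contained without intervention. We find the time scale of this outbreak and its profile, which depends only on $\lambda$. For a uniform lockdown, the error of the reduced model on bounded time intervals is of exact order $\tau^{\lambda-1}$ when $1<\lambda<2$, and is $O(\tau|\log\tau|)$ when $\lambda\ge2$.

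**Contents.** 1. Introduction. 2. Controlled epidemic dynamics with fast relaxation of contacts. 3. Macroscopic effects of the social restrictions. 4. Conclusion.

## 1. Introduction

The effect of a limit on social contacts depends on how unevenly contacts are shared in the population. Kinetic models describe this by following, in each epidemiological compartment, the distribution of the daily number of contacts $x\ge0$. In the model of Dimarco, Perthame, Toscani and Zanella [2], this distribution relaxes on a time scale $\tau$ to a Gamma law with the same mean and with shape $\lambda$. Small values of $\lambda$ correspond to strong heterogeneity.

Dimarco, Toscani and Zanella [1] added a control that steers each individual towards a target $x_T$. It has a penalization $\nu$ and a selective function $W(x)$. Letting $\tau\to0$ formally, they obtained closed equations for the masses and the mean contacts. For the uniform lockdown $W\equiv1$, the control changes the mean $m$ at the rate

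$$
\frac1\nu\Big(\frac{\lambda}{\lambda-1}\,\frac{x_T}{m}-1\Big).\tag{1}
$$

This expression has a pole at $\lambda=1$, and for $\lambda<1$ it would predict that contacts always decrease. The values fitted in [1] are close to 5 and 6, but the calibration there ranges over $[0,50]$, and simulations in [2] use the shape $1.65$. Gamma laws of shape below one are also a standard description of individual infectiousness in superspreading [8]. It is therefore natural to ask what the controlled model does at and beyond the pole, and how selective a lockdown must be for the closed equations to hold.

In this work we answer both questions, under the assumptions (H1)–(H2) of Section 2. The deciding condition is

$$
\int_0^1W^2(x)\,x^{\lambda-2}\,dx<\infty.\tag{2}
$$

When (2) holds, the kinetic solutions converge to the closed system (Theorem 3.1). For $W\equiv1$ we estimate the error, and we identify its leading term when $1<\lambda<2$ (Theorem 3.2). When (2) fails, the mean contacts of susceptible and infectious individuals diverge, and in the limit all susceptibles are infected instantly (Theorem 3.3). For $W\equiv1$ and $\lambda<1$, the outbreak takes a time of order $\tau^{2(1-\lambda)/(3+\lambda)}$. It occurs for every fixed target, penalization and transmission rate.

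The reason is that the uniform control regulates the harmonic mean of the contacts, which is zero for a Gamma law with $\lambda\le1$. The control lifts the least social individuals. The relaxation then refills the region near $x=0$ while keeping the contacts gained, and the cycle repeats. The divergence in (2) does not by itself give the speed of this process, because the control empties a thin layer near the origin. We resolve this layer with an explicit test function.

The equilibrium closure is used formally, and tested numerically, in [2] and in the later works [3, 4, 5]. The closest rigorous result that we know is due to Pinasco, Saintier, Tettamanti and Zanella [6]. It concerns an SIS model with opinions and without diffusion, whose equilibria are Dirac masses; the diffusive case is treated formally there. We are not aware of an earlier proof of the controlled Gamma closure for any $\lambda$. Muscillo, Pin and Razzolini [7] observed that an equal cut of contacts can backfire in a network model, by a different mechanism in which the mean falls and the variance does not.

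Our method is a version of the perturbed test function method [9, 10]. Corrected test functions have been used for anomalous limits of linear kinetic equations in [11], and anomalous limits caused by small velocities are studied in [12].

## 2. Controlled epidemic dynamics with fast relaxation of contacts

Let $f_i(t)$, $i\in\{S,E,I,A,R\}$, be the contact distributions of susceptible, exposed, infected, asymptomatic and recovered individuals. We write $\langle\varphi,f\rangle=\int\varphi\,df$ and

$$
M_{k,i}=\langle x^k,f_i\rangle,\quad N_i=M_{0,i},\quad M_i=M_{1,i},\quad m_i=\frac{M_i}{N_i},\quad \Lambda=\beta_IM_I+\beta_AM_A .
$$

After absorbing the diffusion constant into $\tau$, the model of [1] reads

$$
\partial_tf_i=P_i-\partial_x(bf_i)+\frac1\tau\,\partial_x\Big[\partial_x(xf_i)+\lambda\Big(\frac x{m_i}-1\Big)f_i\Big],
\qquad b(x)=\frac{W^2(x)}{\nu}\Big(\frac{x_T}x-1\Big),\tag{3}
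$$

with no flux at $x=0$. The exchange terms are

$$
\begin{gathered}
P_S=-\Lambda xf_S,\qquad P_E=\Lambda xf_S-\gamma_Ef_E,\qquad P_I=\xi\gamma_Ef_E-\gamma_If_I,\\
P_A=(1-\xi)\gamma_Ef_E-\gamma_Af_A,\qquad P_R=\gamma_If_I+\gamma_Af_A .
\end{gathered}\tag{4}
$$

Here $\xi\in[0,1]$ and the other parameters are positive. The target is the same in all compartments, as in the simulations of [1]. Throughout the paper we assume:

**(H1)** $W$ is continuous on $[0,\infty)$ and $0\le W(x)\le C(1+x)$.

**(H2)** The $f_i(0)$ are nonnegative measures on $[0,\infty)$, independent of $\tau$, with all moments finite. Moreover $\sum_iN_i(0)=1$, and $M_i(0)>0$ for every $i$.

By (H1), the positive and negative parts of the drift satisfy

$$
b_+(x)\le \frac Cx\,\mathbf 1_{x<x_T},\qquad b_-(x)\le Cx^2.\tag{5}
$$

The equilibria of the relaxation operator are multiples of the Gamma densities

$$
g_m(x)=\frac{(\lambda/m)^\lambda}{\Gamma(\lambda)}\,x^{\lambda-1}e^{-\lambda x/m},
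\qquad\text{for which}\quad
\frac\lambda m\langle x^{1-\lambda},g_m\rangle=\frac{(\lambda/m)^{\lambda}}{\Gamma(\lambda)}.\tag{6}
$$

Outside Section 2.1, the positive constants $c,C$ do not depend on $\tau$. Differential relations hold for almost every time.

### 2.1 Solutions of the kinetic SEIAR system

Set

$$
L_m\varphi=\frac1\tau\Big[x\varphi''+\lambda\Big(1-\frac xm\Big)\varphi'\Big]+b\varphi' .
$$

A *solution* is a weakly continuous family of nonnegative measures $f_i(t)$ on $[0,\infty)$, with locally bounded moments of all orders, with $M_i(t)>0$, and with no atom at $0$ for almost every $t$. It must satisfy the time-integrated form of

$$
\frac d{dt}\langle\varphi,f_i\rangle=\langle L_{m_i}\varphi,f_i\rangle+\langle\varphi,P_i\rangle\tag{7}
$$

for every $\varphi\in C^2$ that is constant near $0$ and has $\varphi''$ of polynomial growth. In particular $\sum_iN_i=1$.

Identity (7) extends to functions $\varphi\in C^2(0,\infty)$ of the same growth, provided that near $0$ the derivative $\varphi'$ is bounded and $L_m\varphi$ is bounded below. To see this, take a smooth nondecreasing $\chi$ equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define $\varphi_\delta$ by $\varphi_\delta(0)=\varphi(0)$ and $\varphi_\delta'=\chi(x/\delta)\varphi'$. Then $\varphi_\delta\to\varphi$ uniformly, and

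$$
L_m\varphi_\delta=\chi(x/\delta)L_m\varphi+\tau^{-1}(x/\delta)\chi'(x/\delta)\varphi' .
$$

The last term is bounded and tends to zero pointwise. Monotone and dominated convergence give the claim.

We may thus test with all powers of $x$. This gives

$$
\dot M_i=\langle b,f_i\rangle+\langle x,P_i\rangle\ \ge\ -(C+\Lambda)M_{2,i}-CM_i\tag{8}
$$

and, for integers $k\ge2$,

$$
\dot M_{k,i}=\frac k\tau\Big[(k-1+\lambda)M_{k-1,i}-\frac\lambda{m_i}M_{k,i}\Big]+r_{k,i},
\qquad r_{k,i}=k\langle x^{k-1}b,f_i\rangle+\langle x^k,P_i\rangle .\tag{9}
$$

For $k\ge2$ we have $-Cx^{k+1}\le x^{k-1}b\le C$. Hence the singularity of the control enters only the first moment.

**Proposition 2.1.** *For every $\tau>0$, system (3) has a solution on $[0,\infty)$.*

*Proof.* Fix $T>0$ and $0<\eta<\min_im_i(0)$. Choose Lipschitz functions $b^n$, compactly supported in $(0,\infty)$, with $b^n_\pm\le b_\pm$ and $b^n\to b$ locally uniformly. In (3), replace $b$ by $b^n$, $\Lambda(t)$ by $\tilde\Lambda(t)=\Lambda((t-1/n)_+)$, and $m_i(t)$ by $\tilde m_i(t)=\max\{\eta,m_i((t-1/n)_+)\}$.

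On consecutive intervals of length $1/n$ the new system is linear. It is solved by $f_i(t)=\mathbb P(X_t\in\cdot\,,J_t=i)$, where

$$
dX=\Big[\frac\lambda\tau\Big(1-\frac X{\tilde m_J}\Big)+b^n(X)\Big]dt+\sqrt{2X/\tau}\,dB_t
$$

and the label $J$ makes at most three jumps, with the rates read from (4). Between jumps the drift is Lipschitz and positive at $0$, and the diffusion coefficient is $\frac12$-Hölder and vanishes at $0$. So $X$ is well defined and nonnegative [13].

For $k\ge2$ the generator maps $x^k$ to a function at most $C(1+x^k)$. All moments, and hence $\Lambda$, are therefore bounded on $[0,T]$ independently of $n$ and $\eta$. The same holds for the diffusion $X^S$ that starts from $f_S(0)/N_S(0)$ and keeps the label $S$. By Jensen's inequality,

$$
N_S(t)=N_S(0)\,\mathbb E\exp\Big(-\int_0^t\tilde\Lambda X^S\Big)\ge c .
$$

The other masses decay at most exponentially. Thus $N_i\ge c$, independently of $n$ and $\eta$.

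Let $\theta=\frac12\min(\lambda,1)$ and $\varphi'=(x+\delta)^{-\theta}$. The generator applied to $\varphi$ is at least $\tau^{-1}(\lambda-\theta)(x+\delta)^{-\theta}-C_\eta(1+x^2)$. Itô's formula and the limit $\delta\to0$ give $\int_0^T\mathbb EX_t^{-\theta}dt\le C_\eta$.

For $\varphi\in C^2$ constant near $0$ and near infinity, the functions $\langle\varphi,f_i\rangle$ are Lipschitz in time uniformly in $n$. Together with the moment bounds, this gives a subsequence that converges weakly, with all moments, uniformly on $[0,T]$. By the last estimate the limit has no atom at $0$ for almost every $t$. It satisfies (7) until some $m_i$ reaches $\eta$.

Up to that time, sum (9) over $i$ with $k=2$. The exchange terms cancel, and we get $\sum_i\int M_{2,i}/m_i\,dt\le C$. By (8) and $N_i\ge c$,

$$
\frac d{dt}\log M_i\ge-C-C\,\frac{M_{2,i}}{m_i}.
$$

Hence $m_i\ge M_i\ge c$, with $c$ independent of $\eta$. Taking $\eta<c$ gives a solution on $[0,T]$, and we repeat the construction from time $T$. ∎

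We do not prove uniqueness. All the results below hold for every choice of solutions.

### 2.2 Higher moments and local equilibrium

We need convergence to equilibrium when the mean contacts are of order $\ell$, both for $\ell=1$ and for $\ell\to\infty$.

**Lemma 2.2.** *Let $\ell=\ell_\tau\ge1$ satisfy $\tau\ell^3\to0$, and let $t_\tau$ be a fixed positive multiple of $\ell^{-2}$. Suppose that on $[0,T_\tau]$ we have $\Lambda\le C\ell$, and $m_j\le C\ell$ for $j=i$ and for every $j$ preceding $i$ in the chain $S\to E\to\{I,A\}\to R$.*

*(i) For every $k$ and small $\tau$, $M_{k,i}\le C_k\ell^k$ on $[0,T_\tau]$.*

*(ii) Suppose also that, along a sequence $\tau\to0$, we have $T_\tau/t_\tau\to s_0$, and that $N_i(t_\tau s)\to n_i(s)$ and $m_i(t_\tau s)/\ell\to u_i(s)$ locally uniformly on $(0,s_0)$, with positive limits. Then, for $0<s<s_0$,*

$$
\langle\phi_\tau(x/\ell),f_i(t_\tau s)\rangle\to n_i(s)\langle\phi,g_{u_i(s)}\rangle
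$$

*whenever $\phi_\tau\to\phi$ locally uniformly on $(0,\infty)$, $\phi$ is continuous there, and the $|\phi_\tau|$ are bounded by a fixed polynomial.*

*Proof.* (i) We argue by induction along the chain and, within each compartment, on $k$. The inflow from earlier compartments gives $r_{k,i}\le C\ell^{k+2}$. Since $\tau\ell^3\le1$, equation (9) yields

$$
\tau\dot M_{k,i}\le C\ell^{k-1}-c\,M_{k,i}/\ell ,
$$

which proves (i). It follows that $|r_{k,i}|\le C\ell^{k+2}$.

(ii) Put $G_k(s)=\ell^{-k}M_{k,i}(t_\tau s)$ and $\eta=\tau\ell/t_\tau$, so that $\eta\to0$. Then (9) becomes

$$
\eta\,G_k'=-\frac{k\lambda\ell}{m_i}\Big[G_k-\frac{k-1+\lambda}{\lambda}\,\frac{m_i}\ell\,G_{k-1}+O(\eta)\Big],
\qquad \frac{\ell}{m_i}\ge c .
$$

Variation of constants and induction on $k$ show that, locally uniformly on $(0,s_0)$,

$$
G_k\to n_i\,(u_i/\lambda)^k\,\lambda(\lambda+1)\cdots(\lambda+k-1).
$$

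These are the moments of $n_ig_{u_i}$, which is determined by its moments. So the rescaled measures converge weakly. Their moments are bounded and the limit has no atom at $0$, which gives (ii). ∎

### 2.3 A corrected first moment

We now replace $x$ by a nearby test function that removes the singular term from (8). Write $b=p-q$. We take $(p,q)=(b_+,b_-)$, except in Section 3.2, where $W\equiv1$ and $(p,q)=(x_T/(\nu x),1/\nu)$. Define

$$
\omega_\tau(x)=\int_0^xp(y)\,y^{\lambda-1}\exp\Big(-\tau\int_y^x\frac{p(z)}z\,dz\Big)dy,
\qquad v=\tau x^{-\lambda}\omega_\tau,\qquad h(x)=\int_0^x(1-v).\tag{10}
$$

The number $v(x)$ is the integral of $(y/x)^\lambda$ against the $y$-derivative of the exponential in (10). That exponential is nondecreasing in $y$ with values in $[0,1]$, so $0\le v<1$. Differentiation gives

$$
\omega_\tau'=p\,x^{\lambda-1}(1-v),\qquad xv'+\lambda v=\tau p\,(1-v).
$$

Consequently

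$$
L_mh=\frac\lambda\tau\Big(1-\frac xm\Big)+\frac\lambda m\,x^{1-\lambda}\omega_\tau-q(1-v).
$$

This is bounded near $0$, since $x^{1-\lambda}\omega_\tau=xv/\tau$. Its first term integrates to zero against $f_i$ when $m=m_i$. Hence $H_i=\langle h,f_i\rangle$ satisfies the exact identity

$$
\dot H_i=\Pi_i-\langle q(1-v),f_i\rangle+\langle h,P_i\rangle,
\qquad \Pi_i=\frac\lambda{m_i}\langle x^{1-\lambda}\omega_\tau,f_i\rangle .\tag{11}
$$

For $p=b_+$, the function $\omega_\tau$ is nondecreasing, and on $[x_T,\infty)$ it equals the constant

$$
K_\tau=\int_0^{x_T}b(y)\,y^{\lambda-1}\exp\Big(-\tau\int_y^{x_T}\frac{b(z)}z\,dz\Big)dy .\tag{12}
$$

The formula for $\omega_\tau'$ shows that, for $x>0$,

$$
0\le K_\tau-\omega_\tau(x)\le\int_x^\infty b_+(y)\,y^{\lambda-1}dy<\infty .\tag{13}
$$

Since $\tau\omega_\tau(x)\le x^\lambda$, we get $\limsup\tau K_\tau\le x^\lambda$ for every $x>0$. Thus $\tau K_\tau\to0$. With $\rho_\tau=(\tau K_\tau)^{1/(1+\lambda)}$, we obtain

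$$
\rho_\tau\to0,\qquad v(x)\le\rho_\tau\ \text{ for }x\ge\rho_\tau,\qquad 0\le x-h(x)\le\rho_\tau(1+x).\tag{14}
$$

By monotone convergence, $K_\tau$ stays bounded as $\tau\to0$ if (2) holds, and tends to infinity otherwise.

## 3. Macroscopic effects of the social restrictions

### 3.1 Validity of the Gamma closure

Under condition (2), the function $\mathcal B(m)=\langle b,g_m\rangle$ is finite and smooth on $(0,\infty)$. For $W\equiv1$ it is given by (1). The closed system for $U=(N_i,M_i)_i\in(0,\infty)^{10}$ is

$$
\dot N_i=\langle1,P_i\rangle,\qquad \dot M_i=\langle x,P_i\rangle+N_i\mathcal B(m_i),\tag{15}
$$

where $P_i$ is evaluated at $f_j=N_jg_{m_j}$. In the exchange terms, this only replaces $M_{2,S}$ by $\frac{1+\lambda}\lambda m_SM_S$. This is the closure of [1] in conservative variables, and we abbreviate it as $\dot U=F(U)$.

Its solution is global. Indeed, $-Cm^2\le\mathcal B(m)\le Cm^{-\lambda}$, and $\dot m_S=\mathcal B(m_S)-\Lambda m_S^2/\lambda$ keeps $m_S$ bounded on bounded intervals. On such an interval $\sum_{j\ne S}\max(1,M_j)$ grows at most exponentially, so $\Lambda$ is bounded. Then $\dot N_i\ge-CN_i$, all the $m_i$ are bounded, and $\dot M_i\ge-CM_i$.

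Let $U^\tau$ collect the masses and first moments of a solution of (3), and let $U$ solve (15) with the same initial value.

**Theorem 3.1.** *Assume (H1), (H2) and (2). As $\tau\to0$, $U^\tau\to U$ uniformly on bounded time intervals. For every $t>0$, $f_i(t)$ converges weakly to the Gamma distribution whose mass and mean are given by $U(t)$.*

*Proof.* Fix $T$. Choose $\delta>0$ so that the closed $\delta$-neighbourhood of $U([0,T])$ lies in $(0,\infty)^{10}$. Let $[0,T_\tau]\subset[0,T]$ be the largest initial interval on which $|U^\tau-U|\le\delta$. By Lemma 2.2 with $\ell=t_\tau=1$, all moments are bounded there.

As $\tau\downarrow0$, $\omega_\tau$ increases to $\omega_0(x)=\int_0^xb_+y^{\lambda-1}dy$, locally uniformly by Dini's theorem. Moreover $x^{1-\lambda}\omega_0\le C(1+x)$. This follows from (2) if $\lambda\le1$, and from (5) if $\lambda>1$.

By (11), the $H_i$ are uniformly Lipschitz on $[0,T_\tau]$, as are the $N_i$. By (14), $M_i-H_i\to0$ uniformly. So every sequence $\tau\to0$ has a subsequence along which $T_\tau\to T_0$ and $U^\tau(\min(\cdot,T_\tau))$ converges uniformly.

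Lemma 2.2(ii), (14) and dominated convergence allow us to pass to the limit in the integrated form of (11). An integration by parts gives

$$
\frac\lambda m\langle x^{1-\lambda}\omega_0,g_m\rangle
=\frac{(\lambda/m)^\lambda}{\Gamma(\lambda)}\int_0^\infty\omega_0'(x)\,e^{-\lambda x/m}dx=\langle b_+,g_m\rangle .
$$

The limit therefore solves (15) on $[0,T_0]$, and so equals $U$ there. Hence $\sup_{[0,T_\tau]}|U^\tau-U|\to0$, which forces $T_\tau=T$ for small $\tau$. The last assertion follows from Lemma 2.2(ii). ∎

**Remark 3.1.** The selective benchmark of [1] is $W=x/m_i$, which depends on the solution. Its drift $b=x(x_T-x)/(\nu m_i^2)$ has no singularity, and satisfies (5) while $m_i\ge\eta$. The construction in Proposition 2.1, with $\tilde m_i$ also used in $b$, gives a solution until some $m_i$ reaches $\eta$. For small $\eta$ this cannot happen on $[0,T_\tau]$. The proof above, with (8) in place of (11), then gives existence on $[0,T]$ for small $\tau$, and convergence to (15) with $\mathcal B(m)=\nu^{-1}(x_T/m-1-1/\lambda)$. This holds for every $\lambda>0$.

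### 3.2 Accuracy of the closure under uniform restrictions

An expansion around the Gamma equilibrium would suggest an error of order $\tau$. When $\lambda<2$, the layer near $x=0$ produces a larger one.

**Theorem 3.2.** *Assume (H2), $W\equiv1$ and $\lambda>1$, and fix $T>0$. If $\lambda\ge2$, then $U^\tau=U+O(\tau|\log\tau|)$ uniformly on $[0,T]$. If $1<\lambda<2$, then uniformly on $[0,T]$*

$$
U^\tau=U+\tau^{\lambda-1}V+o(\tau^{\lambda-1}),\qquad \dot V=DF(U)V+\Psi(U),\quad V(0)=0 .
$$

*Here the $N_i$-components of $\Psi$ vanish, and its $M_i$-components are*

$$
N_i\,\frac{\Gamma(1-\lambda)}{\Gamma(\lambda)}\Big(\frac{\lambda x_T}{\nu m_i}\Big)^{\lambda}.\tag{16}
$$

*In particular $\dot V(0)\ne0$, so the order $\tau^{\lambda-1}$ is exact.*

*Proof.* By Theorem 3.1 and Lemma 2.2, for small $\tau$ all moments are bounded on $[0,T]$, and $N_i,m_i\ge c$. Integrating the identity in (8), we find

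$$
\int_0^T\langle x^{-1},f_i\rangle\,dt\le C,\qquad\text{and hence}\qquad\int_0^T|\dot M_i|\,dt\le C .\tag{17}
$$

Let $\Delta=M_{2,S}-\frac{1+\lambda}\lambda m_SM_S$. By (9) and (17), the function $\dot\Delta+2\lambda\Delta/(\tau m_S)$ is bounded in $L^1(0,T)$. Therefore $\int_0^T|\Delta|\,dt\le C\tau$.

Put $\varepsilon=\tau x_T/\nu$, and use (10) with $p=x_T/(\nu x)$ and $q=1/\nu$. The substitution $y=x/(1+r)$ gives

$$
x^{1-\lambda}\omega_\tau(x)=\frac{x_T}\nu\Big(\frac1{\lambda-1}-D_\varepsilon(x)\Big),
\qquad D_\varepsilon(x)=\int_0^\infty\frac{1-e^{-\varepsilon r/x}}{(1+r)^\lambda}\,dr .
$$

Thus $v\le\min(1,C\varepsilon/x)$. It follows that $0\le x-h\le C\varepsilon(|\log\varepsilon|+x)$ and, by (17), that $\int_0^T\langle v,f_i\rangle dt\le C\varepsilon$. Inserting these bounds in (11), we obtain

$$
U^\tau(t)=U(0)+\int_0^t\big(F(U^\tau)-e^\tau\big)+O(\tau|\log\tau|).\tag{18}
$$

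The $N_i$-components of $e^\tau$ vanish, and its $M_i$-components are $\frac{\lambda x_T}{\nu m_i}\langle D_\varepsilon,f_i\rangle$.

If $\lambda\ge2$, then

$$
D_\varepsilon(x)\le\int_0^\infty\frac{\min(1,\varepsilon r/x)}{(1+r)^2}\,dr=\frac\varepsilon x\log\Big(1+\frac x\varepsilon\Big)\le\varepsilon\Big(\frac{|\log\varepsilon|}x+1\Big).
$$

The claim follows from (17), (18) and Gronwall's lemma.

If $1<\lambda<2$, then as $\varepsilon\downarrow0$

$$
\varepsilon^{1-\lambda}D_\varepsilon(x)=x^{1-\lambda}\int_0^\infty\frac{1-e^{-r}}{(r+\varepsilon/x)^{\lambda}}\,dr\ \uparrow\ -\Gamma(1-\lambda)\,x^{1-\lambda}.
$$

By (17), the region $x<2\delta$ contributes at most $C\delta^{2-\lambda}$ to $\int_0^T\langle x^{1-\lambda},f_i\rangle dt$. We multiply by $\chi(x/\delta)$, apply Lemma 2.2(ii), and then let $\delta\to0$. With (6), this gives $-\tau^{1-\lambda}e^\tau\to\Psi(U)$ in $L^1(0,T)$.

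Gronwall's lemma in (18) now yields $U^\tau-U=O(\tau^{\lambda-1})$. Hence $F(U^\tau)-F(U)=DF(U)(U^\tau-U)+O(\tau^{2\lambda-2})$, and a second application of the lemma gives the expansion. ∎

### 3.3 The outbreak caused by insufficiently selective restrictions

Suppose now that (2) fails. Then $\lambda\le1$ and $K_\tau\to\infty$. We define a contact scale $\ell$ and a time scale $t_\tau$ by

$$
\beta_0=\beta_IN_I(0)+\beta_AN_A(0),\qquad
\kappa_\tau=\frac{\lambda^\lambda K_\tau}{\Gamma(\lambda)},\qquad
\ell=\Big(\frac{\kappa_\tau}{\beta_0}\Big)^{\frac1{3+\lambda}},\qquad
t_\tau=\frac1{\beta_0\ell^2}.\tag{19}
$$

Thus $\ell\to\infty$, $t_\tau\to0$, and $\tau\ell^3\le C\tau K_\tau\to0$. On these scales the outbreak will be described by

$$
a(s)=\big((1+\lambda)s\big)^{\frac1{1+\lambda}},\qquad
u'=u^{-\lambda}-\frac{a\,u^2}\lambda,\quad u(0)=0,\qquad
n(s)=\exp\Big(-\int_0^sau\Big).\tag{20}
$$

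The function $z=u^{1+\lambda}$ solves the locally Lipschitz equation

$$
z'=(1+\lambda)\Big(1-\frac a\lambda\, z^{\frac{2+\lambda}{1+\lambda}}\Big),\qquad z(0)=0 .
$$

So there is exactly one solution $u$ that is positive for $s>0$. It is global, and $u\le a$. Also $(1/u)'\le a/\lambda$, which gives

$$
\int_1^sau\ \ge\ \lambda\log\Big(1+\frac{u(1)}\lambda\int_1^sa\Big).
$$

Hence $n$ decreases from $1$ to $0$.

**Theorem 3.3.** *Assume (H1) and (H2), and suppose that (2) fails. As $\tau\to0$, uniformly for $s$ in bounded subsets of $[0,\infty)$,*

$$
N_S(t_\tau s)\to N_S(0)\,n(s),\qquad
\frac{m_S(t_\tau s)}\ell\to u(s),\qquad
\frac{m_I(t_\tau s)}\ell\to a(s),\qquad \frac{m_A(t_\tau s)}\ell\to a(s).
$$

*In particular, $N_S(t)\to0$ for every fixed $t>0$.*

*Proof.* Fix $s_*>0$. In this proof $i$ ranges over $\{S,I,A\}$. Let $[0,T_\tau]\subset[0,s_*t_\tau]$ be the largest initial interval on which

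$$
m_i\le(a(s_*)+1)\,\ell,\qquad M_i\ge\tfrac12M_i(0),\qquad N_S\ge\tfrac12N_S(0)\,n(s_*).\tag{21}
$$

All estimates below refer to this interval and to small $\tau$.

*Step 1: upper bounds.* All masses are bounded below, and $\Lambda\le C\ell$. By (14), $H_i=(1+o(1))M_i$, so $H_i$, $M_i$ and $m_i$ are comparable. Lemma 2.2(i) gives $M_{2,S}\le C\ell^2$.

The function $x^{1-\lambda}$ is concave and $\omega_\tau\le K_\tau$. By Jensen's inequality, every compartment $j$ satisfies

$$
0\le\Pi_j\le\lambda K_\tau\, m_j^{-\lambda}\le C\ell^{3+\lambda}H_j^{-\lambda}.\tag{22}
$$

By (11), $\dot H_E\le\Pi_E+\Lambda M_{2,S}\le C\ell^3$ whenever $H_E\ge\ell$. Since $T_\tau\le C\ell^{-2}$, we get $H_E\le C\ell$, and so $m_E\le C\ell$. Lemma 2.2 now applies to $S,E,I,A$.

*Step 2: the contacts are not carried by a vanishing fraction of individuals.* Let $\zeta=M_{2,i}/M_i^2$. Step 1 gives $r_{2,i}\le C\ell^2$. Since $M_{2,i}\ge M_i^2\ge cM_i$, (8) gives $\dot M_i\ge-C\ell M_{2,i}$. Using (9) and $c\le M_i\le C\ell$, we obtain

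$$
\tau M_i\,\dot\zeta\le2(1+\lambda)-2\lambda N_i\,\zeta+C\tau\ell^3(1+\zeta^2).
$$

Choose a constant $\zeta_0>\zeta(0)$ such that $2\lambda N_i\zeta_0\ge2(1+\lambda)+1$. For small $\tau$ the right side is negative when $\zeta_0\le\zeta\le\zeta_0+1$. Therefore $\zeta\le\zeta_0$.

At least half of $M_i$ comes from the set $\{x\ge m_i/2\}$. The Cauchy–Schwarz inequality then gives

$$
f_i\big(\{x\ge m_i/2\}\big)\ge\frac1{4\zeta_0}.
$$

*Step 3: the means reach the scale $\ell$.* Since $m_i/2\ge M_i(0)/4$ and $K_\tau\to\infty$, (13) gives $\omega_\tau\ge K_\tau/2$ on $\{x\ge m_i/2\}$. By Step 2, $\Pi_i\ge cK_\tau m_i^{-\lambda}$. The loss terms in (11) are at most $C\ell M_{2,i}\le C\ell H_i^2$, and the inflow from $E$ is at most $C\ell$. Together with (22), this gives

$$
c\,\ell^{3+\lambda}H_i^{-\lambda}-C\ell H_i^2\ \le\ \dot H_i\ \le\ C\ell^{3+\lambda}H_i^{-\lambda}.
$$

For $Z_i(s)=(H_i(t_\tau s)/\ell)^{1+\lambda}$ these inequalities read

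$$
c-CZ_i^{\frac{2+\lambda}{1+\lambda}}\le Z_i'\le C .
$$

The $Z_i$ are bounded, so they are uniformly Lipschitz. Moreover, for some constant $c_1>0$,

$$
Z_i(s)\ge\min\{Z_i(0)+c_1s,\ c_1\}.\tag{23}
$$

Since $Z_i(0)\to0$, it follows that $M_i\ge H_i\ge H_i(0)>\frac12M_i(0)$. So the second inequality in (21) is strict.

*Step 4: identification of the limit.* The masses $N_i(t_\tau s)$ are uniformly Lipschitz in $s$, and $N_I,N_A$ change only by $O(t_\tau)$. Stop all functions at time $T_\tau$. Every sequence $\tau\to0$ then has a subsequence along which $T_\tau/t_\tau\to s_0$ and, uniformly,

$$
N_i(t_\tau s)\to n_i(s),\qquad m_i(t_\tau s)/\ell\to u_i(s).
$$

The limits are continuous and $u_i(0)=0$. By (23), $u_i>0$ on $(0,s_0]$. For $0<s<s_0$, Lemma 2.2(ii), (6) and (19) give

$$
\frac{t_\tau}\ell\,\Pi_i=\frac{\Gamma(\lambda)}{\lambda^\lambda}\,\frac{\lambda\ell}{m_i}\Big\langle\Big(\frac x\ell\Big)^{1-\lambda}\frac{\omega_\tau}{K_\tau},f_i\Big\rangle\ \to\ n_i\,u_i^{-\lambda}.
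$$

By (22) and (23), this convergence is bounded on compact subsets of $(0,s_0)$.

Multiply (11) by $t_\tau/\ell$. The term containing $q$ is $O(\ell^{-1})$, and the terms containing $\gamma_E,\gamma_I,\gamma_A$ are $O(\ell^{-2})$. For $i=I,A$ we obtain $u_i'=u_i^{-\lambda}$, so $u_I=u_A=a$. Hence $\Lambda/(\beta_0\ell)\to a$, and the equations for the susceptibles become

$$
n_S'=-a\,u_S\,n_S,\qquad (n_Su_S)'=n_Su_S^{-\lambda}-\frac{1+\lambda}\lambda\,a\,n_Su_S^2 .
$$

Therefore $u_S=u$ and $n_S=N_S(0)n$ on $[0,s_0]$.

The first and third inequalities in (21) are thus also strict at $T_\tau$, for small $\tau$ in the subsequence. By maximality, $T_\tau=s_*t_\tau$. The limits do not depend on the subsequence, which proves the stated convergence.

Finally, $N_S$ is nonincreasing and $t_\tau\to0$. For $t>0$ we get $\limsup N_S(t)\le n(s_*)$, and we let $s_*\to\infty$. ∎

**Remark 3.2.** Suppose that $W^2(x)\sim w_0x^\alpha$ as $x\to0$, with $w_0>0$ and $\alpha\ge0$. Then (2) holds exactly when $\alpha+\lambda>1$. Otherwise, put

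$$
\theta=\frac\lambda{1-\alpha}\le1,\qquad d=\frac{w_0x_T}{\nu(1-\alpha)}.
$$

Near $y=0$, change variable in (12) to $r=\int_y^{x_T}b(z)\,dz/z\sim d\,y^{\alpha-1}$. This gives

$$
K_\tau\sim d^{\,\theta}\int_1^\infty r^{-\theta}e^{-\tau r}dr\sim
\begin{cases}\Gamma(1-\theta)\,d^{\,\theta}\,\tau^{\theta-1},&\theta<1,\\ d\,|\log\tau|,&\theta=1.\end{cases}
$$

For $W\equiv1$, the outbreak time $t_\tau$ is therefore of order $\tau^{2(1-\lambda)/(3+\lambda)}$ if $\lambda<1$, and of order $|\log\tau|^{-1/2}$ if $\lambda=1$. In the first case, the rate at which the control raises the mean is

$$
\kappa_\tau m^{-\lambda}\sim\tau^{\lambda-1}\,\frac{\Gamma(1-\lambda)}{\Gamma(\lambda)}\Big(\frac{\lambda x_T}{\nu m}\Big)^\lambda .
$$

This is the term that appears in (16). It is a small negative correction to (1) for $1<\lambda<2$, and it becomes positive and dominant for $\lambda<1$. Its pole at $\lambda=1$ cancels the pole of (1).

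### 3.4 Comparison with selective restrictions and with no intervention

We finally show that the outbreak of Theorem 3.3 is due to the control. Set

$$
\varrho=\frac{\xi\beta_I}{\gamma_I}+\frac{(1-\xi)\beta_A}{\gamma_A},\qquad
\bar M=\max\Big\{M_{2,S}(0),\ \frac{1+\lambda}\lambda\,m_S(0)M_S(0)\Big\},\qquad \mathcal R=\varrho\bar M .
$$

If $f_S(0)$ is a Gamma equilibrium, $\mathcal R$ is the initial reproduction number of the uncontrolled model. We measure the size of the infection by

$$
Y=\varrho Y_E+\frac{\beta_I}{\gamma_I}Y_I+\frac{\beta_A}{\gamma_A}Y_A,\qquad Y_j=\max(M_j,\,x_TN_j).
$$

**Proposition 3.4.** *Assume (H1), (H2), $\mathcal R<1$ and $x_T\le m_S(0)$. Suppose that $W^2(x)/x$ is nondecreasing, as it is for $W\equiv0$, $W=\sqrt x$ and $W=x$. Then, for all $\lambda,\tau,t>0$,*

$$
N_S(0)-N_S(t)\le\frac{M_S(0)\,Y(0)}{1-\mathcal R}.
$$

*Proof.* We have $b(x)\le b_0(x_T-x)$, with $b_0=W^2(x_T)/(\nu x_T)\ge0$. Since $M_{2,S}\ge m_SM_S$, (8) gives $\dot m_S\le b_0(x_T-m_S)$. Thus $m_S\le m_S(0)$ and $M_S\le M_S(0)$, and in particular $x_TM_S\le\bar M$. By (9),

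$$
\dot M_{2,S}\le\frac{2\lambda}{\tau m_S}\Big(\frac{1+\lambda}\lambda m_SM_S-M_{2,S}\Big)+2b_0\,(x_TM_S-M_{2,S}),
$$

so $M_{2,S}\le\bar M$.

When $M_j\ge x_TN_j$, we have $\langle b,f_j\rangle\le0$. Treating separately the two entries of the maximum that defines $Y_j$, we find

$$
\dot Y_E\le\bar M\Lambda-\gamma_EY_E,\qquad
\dot Y_I\le\xi\gamma_EY_E-\gamma_IY_I,\qquad
\dot Y_A\le(1-\xi)\gamma_EY_E-\gamma_AY_A .
$$

Hence $\dot Y\le-(1-\mathcal R)\Lambda$, and $\int_0^\infty\Lambda\,dt\le Y(0)/(1-\mathcal R)$. The claim follows from $-\dot N_S=\Lambda M_S\le\Lambda M_S(0)$. ∎

Consider, for example, $\lambda\le1$, $\mathcal R<1$, $x_T\le m_S(0)$ and a small initial infection. With no control, or with $W=x$, the total number of new cases is at most proportional to the initial infection, uniformly in $\tau$. With $W\equiv1$ and the same data, the susceptible fraction tends to zero at every positive time as $\tau\to0$.

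## 4. Conclusion

Under (H1)–(H2), condition (2) separates two behaviours of the controlled kinetic SEIAR model as $\tau\to0$. If it holds, the Gamma closure is valid. For the shapes fitted in [1], the uniform closure has error $O(\tau|\log\tau|)$, while for $\lambda=1.65$ the error is of order $\tau^{0.65}$. If (2) fails, the control infects the whole susceptible population in the limit, with the profile (20).

Selective restrictions are recommended in [1] because they act strongly on individuals with many contacts. Condition (2) concerns the other end of the distribution. For $\lambda\le1$ it fails for every mixture of uniform and selective restrictions with $W(0)>0$. It holds for every $\lambda>0$ if $W(x)=O(\sqrt x)$ near the origin.

The outbreak is a property of this model, whose quadratic cost also pushes individuals below the target upwards. It is not a prediction about real lockdowns. It shows that, in strongly heterogeneous populations, the selective function must satisfy (2) before the reduced equations are fitted to data.

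## References

[1] G. Dimarco, G. Toscani, M. Zanella, *Optimal control of epidemic spreading in presence of social heterogeneity*, arXiv:2107.12180.

[2] G. Dimarco, B. Perthame, G. Toscani, M. Zanella, *Kinetic models for epidemic dynamics with social heterogeneity*, J. Math. Biol. 83 (2021); arXiv:2009.01140.

[3] J. Franceschi, A. Medaglia, M. Zanella, *On the optimal control of kinetic epidemic models with uncertain social features*, arXiv:2210.09201.

[4] M. Zanella, A. Medaglia, *Control of overpopulated tails in kinetic epidemic models*, arXiv:2501.05365.

[5] L. Liu, A. Medaglia, H. Xie, M. Zanella, *Multi-fidelity methods for kinetic models of epidemic dynamics with uncertain contact structure*, arXiv:2606.25835.

[6] J. P. Pinasco, N. Saintier, H. Tettamanti, M. Zanella, *Kinetic SIS opinion-driven models with asymmetric awareness feedback: macroscopic limit and polarization*, arXiv:2603.12041.

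[7] A. Muscillo, P. Pin, T. Razzolini, *Covid19: unless one gets everyone to act, policies may be ineffective or even backfire*, arXiv:2003.14239.

[8] J. O. Lloyd-Smith, S. J. Schreiber, P. E. Kopp, W. M. Getz, *Superspreading and the effect of individual variation on disease emergence*, Nature 438 (2005), 355–359.

[9] T. G. Kurtz, *A limit theorem for perturbed operator semigroups with applications to random evolutions*, J. Funct. Anal. 12 (1973), 55–67.

[10] L. C. Evans, *The perturbed test function method for viscosity solutions of nonlinear PDE*, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989), 359–375.

[11] A. Mellet, *Fractional diffusion limit for collisional kinetic equations: a moments method*, arXiv:0910.1570.

[12] N. Ben Abdallah, A. Mellet, M. Puel, *Anomalous diffusion limit for kinetic equations with degenerate collision frequency*, Math. Models Methods Appl. Sci. 21 (2011), 2249–2262.

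[13] T. Yamada, S. Watanabe, *On the uniqueness of solutions of stochastic differential equations*, J. Math. Kyoto Univ. 11 (1971), 155–167.
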